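\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Consensus with arbitrary transmission delay:\\
reaction delays up to $1/2$ for slowly decaying influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hegselmann--Krause system with reaction delay $\sigma$, an additional transmission delay, and a positive, continuous, nonincreasing influence function $\psi\le1$.
If $\psi$ decays slowly and $\sigma\le1/2$, we prove that all opinions converge exponentially to a common limit, for every transmission delay and every initial datum.
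For $N\ge3$ agents it suffices that $r^\alpha\psi(r)$ be nondecreasing with $\alpha=\frac{N-1}{N+1}$, or with some $\alpha<1$ in dimension one. For two agents it suffices that $r\psi(r)$ be $1$-Lipschitz.
The bound $1/2$ for convergence to a limit is optimal for every $N$, provided that $\psi(0)=1$ and either the dimension is at least two or $\psi$ is constant.
For $N\ge3$ and the same slowly decaying $\psi$, the diameter of the group still tends to zero up to an explicit reaction delay larger than $1/2$.
For $\sigma\le1/e$ we prove consensus with no condition on the decay of $\psi$, and flocking in the associated Cucker--Smale system for every nonintegrable $\psi$.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Let $N\ge2$ agents, labeled by $i\in[N]:=\{1,\dots,N\}$, hold opinions $x_i(t)\in\RR^d$.
Continelli, Haskovec and Pignotti \cite{CHP} studied a version of the Hegselmann--Krause model \cite{HK} in which an agent needs time $\sigma\ge0$ to react, and messages need a further time $\tau-\sigma\ge0$ to reach it. The system is
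\begin{equation}\label{hk}
 \dot x_i(t)=\sum_{j:j\ne i}a_{ij}(t)\bigl(x_j(t-\tau)-x_i(t-\sigma)\bigr),\qquad t>0,\ i\in[N],
\end{equation}
with communication rates
\begin{equation}\label{rates}
 a_{ij}(t):=\frac1{N-1}\,\psi\bigl(|x_j(t-\tau)-x_i(t-\sigma)|\bigr)
\end{equation}
and continuous initial data
\begin{equation}\label{ic}
 x_i(t)=x_i^0(t),\qquad t\in[-\tau,0],\ i\in[N].
\end{equation}
As in \cite{CHP}, we assume throughout that the influence function $\psi:[0,\infty)\to(0,1]$ is continuous and nonincreasing.
Solutions are global and of class $C^1$ on $[0,\infty)$. They are unique if $\sigma>0$; if $\sigma=0$, our statements apply to every solution. The diameter of the group is
\[
 d_x(t):=\max_{i,j\in[N]}|x_i(t)-x_j(t)|.
\]

\begin{defn}\label{def:consensus}
A solution of \eqref{hk}--\eqref{ic} reaches \emph{consensus} if $d_x(t)\to0$ as $t\to\infty$. It reaches \emph{stationary consensus} if there is $x_\infty\in\RR^d$ such that $\max_i|x_i(t)-x_\infty|\to0$. In both cases we add the word \emph{exponentially} if the convergence is exponentially fast.
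\end{defn}

Theorem 1.1 of \cite{CHP} gives exponential consensus under a smallness condition on the total delay $\tau$. That condition forces $\tau<0.158$, and for decaying $\psi$ it becomes more restrictive as the initial datum grows.
The linear two-agent equation examined in \cite[Section 2]{CHP} behaves much better, being stable for every $\tau$ when $\sigma\le1/2$.
We show that this remains true for the nonlinear system, for any number of agents and data of any size, if $\psi$ does not decay too quickly.

Write $\varphi(r):=r\psi(r)$ for the strength of the attraction at distance $r$. For $\alpha\in[0,1]$ consider the condition
\begin{equation}\label{H}
 r\mapsto r^\alpha\psi(r)\quad\text{is nondecreasing on }(0,\infty).
\end{equation}
It becomes weaker as $\alpha$ increases, and it holds for $\psi(r)=(1+r)^{-\alpha}$ and $\psi(r)=(1+r^2)^{-\alpha/2}$. We work under one of the following hypotheses.
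\begin{itemize}
\item[(A)] $N=2$ and $\varphi$ is $1$-Lipschitz.
\item[(B)] $N\ge3$, $d=1$, and either \eqref{H} holds with some $\alpha<1$, or $\psi\in C^1([0,\infty))$ vanishes at infinity and $\varphi'>0$ everywhere.
\item[(C)] $N\ge3$, $d\ge2$, and \eqref{H} holds with $\alpha=\frac{N-1}{N+1}$.
\end{itemize}
For the two families just mentioned, (A) allows every exponent $\alpha\ge0$ and (B) allows $\alpha\le1$. Hypothesis (C) allows $\alpha\le1/2$ for all $N\ge3$, and any given $\alpha<1$ once $N$ is large.

For $N\ge3$ we set $\Lambda:=\frac N{N-1}$,
\begin{equation}\label{pq}
 (p_N,q_N):=\begin{cases}
 \left(1,\ \frac1{N-1}\right)&\text{if }d=1,\\[2mm]
 \left(\frac{N+4}{2(N+1)},\ \frac{N-2}{2(N+1)}+\frac1{N-1}+\frac1{2(N+3)}\right)&\text{if }d\ge2,
 \end{cases}
\end{equation}
and
\begin{equation}\label{sigmaN}
 \sigma_N:=\frac1{p_N}\left[\frac1e+\Bigl(1-\frac1e\Bigr)\frac{p_N-q_N}{\Lambda}\right].
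\end{equation}
We check in Lemma~\ref{lem:const} that $\sigma_N>1/2$. As $N\to\infty$, $\sigma_N$ tends to $1$ if $d=1$ and to $2/e$ if $d\ge2$.

\begin{thm}\label{thm:consensus}
Let $0\le\sigma\le\tau$, with no upper bound on $\tau$, and consider a solution of \eqref{hk}--\eqref{ic} with an arbitrary continuous initial datum.
\begin{itemize}
\item[(i)] If {\rm(A)}, {\rm(B)} or {\rm(C)} holds and $\sigma\le1/2$, then the solution reaches stationary consensus exponentially.
\item[(ii)] If {\rm(B)} or {\rm(C)} holds and $\sigma<\sigma_N$, then the solution reaches consensus exponentially.
\item[(iii)] If $\sigma\le1/e$, then the solution reaches stationary consensus exponentially, with no further assumption on $N$, $d$ or $\psi$.
\end{itemize}
\end{thm}

Part (iii) already contains \cite[Theorem 1.1]{CHP}, whose hypotheses imply $\sigma\le\tau<1/e$. The main point of the theorem is part (i), where the bound on $\sigma$ cannot be raised.

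\begin{prop}\label{prop:sharp}
Let $\sigma\psi(0)>1/2$, and assume that $d\ge2$ or that $\psi$ is constant.
For every $N\ge2$ there are arbitrarily large $\tau$ for which \eqref{hk}--\eqref{rates} has a nonconstant periodic solution.
For $N=2$ this solution can be chosen so that $d_x(t)$ does not tend to zero.
\end{prop}

In particular, suppose that $\psi(0)=1$, $d\ge2$, and (A) or (C) holds. Then \emph{all solutions reach stationary consensus for all $\tau\ge\sigma$ if and only if $\sigma\le1/2$}.
For two agents the same threshold governs consensus. For $N\ge3$ the two notions differ: when $1/2<\sigma<\sigma_N$ the agents come to agree, but their common opinion may oscillate forever.
We do not claim that $\sigma_N$ or the exponent in (C) is optimal. We also leave open whether (i) holds for $1/e<\sigma\le1/2$ when none of (A)--(C) is satisfied.

Let us compare with earlier work other than \cite{CHP}.
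For $\sigma=0$, consensus for every $\tau$ is known; see \cite{H21,CP} and, for the second-order model, \cite{RC}. These proofs use the invariance of the convex hull of past states, which fails for $\sigma>0$.
For $\sigma=\tau$ the rates are symmetric, and energy methods give consensus for small delays without a decay condition such as \eqref{H}; see the overview \cite{H25}. This symmetry is lost when $\sigma<\tau$.
Linear networks with constant weights and both kinds of delay are treated in \cite{TL,MRCY}. In particular, Tian and Liu \cite{TL} used frequency-domain methods to obtain a condition that does not involve the transmission delay and corresponds to $\sigma<1/2$.
The constants $1/2$ and $1/e$ are also the classical thresholds for string stability and for nonoscillation in linear car-following theory \cite{CHM,HMPR}.
What is new here is the global result for the nonlinear system. We know of no published consensus result for \eqref{hk}--\eqref{rates} with nonconstant $\psi$ and $\sigma>0$ that covers all $\tau$ and all initial data.

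The proof of (i) has two stages. We first show that the differences $u=x_i-x_k$ obey a maximum principle, provided that $|u|$ is tracked together with $|u+\sigma\dot u|$.
The use of such a combination comes from the exponential ordering of Smith and Thieme \cite{ST}. Applied to the opinions themselves, it leads to the bound $1/e$ in (iii). Applied to differences it reaches beyond $1/2$, because agents $i$ and $k$ react to the same $N-2$ other agents.
Once the diameter decays, the group follows a perturbed two-agent system. We treat that system with a Lyapunov--Krasovskii functional, which combines a potential term of Lur'e type with memory terms of the kind used in \cite{EHS,CHP}.

The argument for (iii) also applies to the Cucker--Smale model \cite{CS} with the same delays,
\begin{equation}\label{cs}
 \dot x_i(t)=v_i(t),\qquad
 \dot v_i(t)=\sum_{j:j\ne i}a_{ij}(t)\bigl(v_j(t-\tau)-v_i(t-\sigma)\bigr).
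\end{equation}
Here $a_{ij}$ is given by \eqref{rates}, and the initial data are $x_i^0\in C^1([-\tau,0];\RR^d)$ and $v_i^0=\dot x_i^0$.

\begin{defn}
A solution of \eqref{cs} \emph{flocks} if $d_x$ is bounded and the velocity diameter $d_v(t):=\max_{i,j}|v_i(t)-v_j(t)|$ tends to zero.
\end{defn}

\begin{thm}\label{thm:flocking}
Let $0\le\sigma\le1/e$, $\tau\ge\sigma$ and $\int_0^\infty\psi(r)\dd r=\infty$. Then every solution of \eqref{cs} flocks, and the velocities converge exponentially to a common limit.
\end{thm}

For nonintegrable $\psi$ this removes the conditions on the data and on the transmission delay from \cite[Theorem 1.2]{CHP}. The case $\sigma=0$ is due to Rodriguez Cartabia \cite{RC}.

Section~\ref{sec:two} treats two agents and proves Proposition~\ref{prop:sharp}. Theorem~\ref{thm:consensus} is proved in Section~\ref{sec:consensus} and Theorem~\ref{thm:flocking} in Section~\ref{sec:flocking}. The Appendix contains the delay estimate behind the maximum principle.

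\section{The nonlinear two-agent model}\label{sec:two}

Put $\Phi(z):=\psi(|z|)z$ for $z\in\RR^d$. Then \eqref{hk}--\eqref{rates} reads
\begin{equation}\label{hkPhi}
 \dot x_i(t)=\frac1{N-1}\sum_{j:j\ne i}\Phi\bigl(x_j(t-\tau)-x_i(t-\sigma)\bigr).
\end{equation}
For $b,c\in\RR^d$ define
\[
 \lambda(b,c):=\frac{\varphi(|b|)+\varphi(|c|)}{|b|+|c|},\qquad \lambda(0,0):=\psi(0).
\]
This is a weighted mean of $\psi(|b|)$ and $\psi(|c|)$, so
\begin{equation}\label{lambda}
 \psi(\max\{|b|,|c|\})\le\lambda(b,c)\le1.
\end{equation}

\begin{lem}\label{lem:secant}
If \eqref{H} holds with $\alpha\in[0,1]$, then for all $b,c\in\RR^d$
\begin{equation}\label{secant}
 \Bigl|\Phi(b)-\Phi(c)-\Bigl(1-\frac\alpha2\Bigr)\lambda(b,c)(b-c)\Bigr|\le\frac\alpha2\,\lambda(b,c)\,|b-c|.
\end{equation}
Under each of {\rm(A)}, {\rm(B)}, {\rm(C)}, the map $\Phi$ is $1$-Lipschitz.
\end{lem}

\begin{proof}
Let $r:=|b|\ge s:=|c|$ and $\lambda:=\lambda(b,c)$. If $s=0$ or $s=r$, then $\Phi(b)-\Phi(c)=\lambda(b-c)$ and both estimates hold. Otherwise put
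\[
 \xi_1:=\frac{r-s}2\Bigl(\frac br+\frac cs\Bigr),\qquad
 \xi_2:=\frac{r+s}2\Bigl(\frac br-\frac cs\Bigr),\qquad
 \lambda_-:=\frac{\varphi(r)-\varphi(s)}{r-s}.
\]
The vectors $\xi_1,\xi_2$ are orthogonal, and
\begin{equation}\label{orth}
 b-c=\xi_1+\xi_2,\qquad \Phi(b)-\Phi(c)=\lambda_-\xi_1+\lambda\xi_2.
\end{equation}
Since $\psi$ is nonincreasing, $\lambda_-\le\psi(r)\le\lambda$. Under \eqref{H} we have $\varphi(s)/\varphi(r)\le(s/r)^{1-\alpha}$. Writing $s/r=e^{-2\vartheta}$ and using the concavity of $\tanh$ on $[0,\infty)$, we get
\[
 \frac{\lambda_-}{\lambda}=\frac{\varphi(r)-\varphi(s)}{\varphi(r)+\varphi(s)}\cdot\frac{r+s}{r-s}
 \ge\frac{\tanh((1-\alpha)\vartheta)}{\tanh\vartheta}\ge1-\alpha.
\]
Both coefficients in \eqref{orth} thus lie in $[(1-\alpha)\lambda,\lambda]$. This gives \eqref{secant} and the Lipschitz bound.
In case (A), and in the second alternative of (B), where $0<\varphi'\le\psi\le1$, we have $|\lambda_-|\le1$. The Lipschitz bound then follows from \eqref{orth} as well.
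\end{proof}

We now treat two agents. The perturbations $g_i$ below will be needed for larger groups. We write $i':=3-i$ for $i\in\{1,2\}$.

\begin{prop}\label{prop:two}
Let $0<\sigma\le1/2$, $\tau\ge\sigma$, and let $\Phi$ be $1$-Lipschitz. Let $x_1,x_2$ be continuous on $[-\tau,\infty)$ and of class $C^1$ on $[0,\infty)$, with
\[
 \dot x_i(t)=\Phi(y_i(t))+g_i(t),\qquad y_i(t):=x_{i'}(t-\tau)-x_i(t-\sigma),\qquad t\ge0.
\]
If $|g_i(t)|\le Ce^{-\nu t}$ for some $C,\nu>0$, then $x_1$ and $x_2$ converge exponentially to a common limit.
\end{prop}

\begin{proof}
Set $w_i:=\Phi(y_i)$ and $f_i(t):=g_{i'}(t-\tau)-g_i(t-\sigma)$. For $t\ge\tau$ we have
\begin{align}
 \dot y_i(t)+w_i(t-\sigma)&=w_{i'}(t-\tau)+f_i(t),\label{ydot}\\
 y_1(t)+y_2(t)&=-\int_{t-\tau}^{t-\sigma}(w_1+w_2+g_1+g_2)(s)\dd s.\label{ysum}
\end{align}

\emph{Step 1: the functional.} The function $U(z):=\int_0^{|z|}\varphi(r)\dd r$ has gradient $\Phi$, and
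\begin{equation}\label{Ubounds}
 |\Phi(z)|^2\le\psi(|z|)|z|^2\le2U(z)\le|z|^2.
\end{equation}
For $t\ge2\tau$ define
\begin{align*}
 E(t)&:=\sum_{i=1}^2\left[2U(y_i(t))+\int_{t-\tau}^{t-\sigma}|w_i(s)|^2\dd s+\int_{t-\sigma}^t(s-t+\sigma)|\dot y_i(s)|^2\dd s\right],\\
 Q(t)&:=\sum_{i=1}^2\left[\int_{t-\sigma}^t|\dot y_i(s)|^2\dd s-\frac1\sigma|y_i(t)-y_i(t-\sigma)|^2\right].
\end{align*}
By the Cauchy--Schwarz inequality $Q(t)\ge0$, with equality only if both $\dot y_i$ are constant on $[t-\sigma,t]$. Using \eqref{ydot}, Young's inequality and the Lipschitz bound, we find
\begin{align*}
 2\frac{\mathrm d}{\mathrm dt}U(y_i(t))
 &=2\langle w_i(t-\sigma),\dot y_i(t)\rangle+2\langle w_i(t)-w_i(t-\sigma),\dot y_i(t)\rangle\\
 &\le|w_{i'}(t-\tau)+f_i(t)|^2-|w_i(t-\sigma)|^2-|\dot y_i(t)|^2\\
 &\qquad+\sigma|\dot y_i(t)|^2+\frac1\sigma|y_i(t)-y_i(t-\sigma)|^2.
\end{align*}
The two integrals in $E$ have derivatives $|w_i(t-\sigma)|^2-|w_i(t-\tau)|^2$ and $\sigma|\dot y_i(t)|^2-\int_{t-\sigma}^t|\dot y_i|^2\dd s$. Summing over $i$ gives
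\begin{equation}\label{Edot}
 \dot E(t)\le-Q(t)-(1-2\sigma)\sum_i|\dot y_i(t)|^2+\sum_i\bigl(2|f_i(t)||w_{i'}(t-\tau)|+|f_i(t)|^2\bigr).
\end{equation}

\emph{Step 2: boundedness.} By \eqref{Ubounds}, $|w_i|^2\le E$. Since $\sigma\le1/2$, \eqref{Edot} gives
\[
 \dot E(t)\le-Q(t)+C_1e^{-\nu t}\bigl(1+E(t-\tau)\bigr),\qquad t\ge3\tau,
\]
for some constant $C_1$. Gr\"onwall's lemma, applied to $1+\max_{[2\tau,t]}E$, shows that $E$ is bounded. Hence, for a large enough constant $C_2>0$, the positive function $\widetilde E(t):=E(t)+C_2e^{-\nu t}$ satisfies
\begin{equation}\label{Etilde}
 \frac{\mathrm d}{\mathrm dt}\widetilde E(t)\le-Q(t)-e^{-\nu t},\qquad t\ge3\tau.
\end{equation}
The $w_i$, and therefore the $\dot x_i$, are bounded. With $u:=x_1-x_2$, there is thus a constant $V$ such that $|y_1+u|\le V$ and $|y_2-u|\le V$ on $[\tau,\infty)$.
Whenever $|u|>V$ we have $\langle u,w_1\rangle<0<\langle u,w_2\rangle$, so that $\frac{\mathrm d}{\mathrm dt}|u|\le|g_1|+|g_2|$. Consequently $u$, $y_1$ and $y_2$ are bounded. By \eqref{Ubounds} there is $\eta>0$ with
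\begin{equation}\label{coercive}
 \eta|y_i(t)|^2\le\widetilde E(t),\qquad t\ge3\tau.
\end{equation}

\emph{Step 3: decay.} We claim that for some integer $n\ge2$,
\begin{equation}\label{claim}
 \widetilde E(t+n)\le(1-1/n)\widetilde E(t)\qquad\text{for all }t\ge3\tau.
\end{equation}
Suppose not. For each $n$ choose $t_n\ge3\tau$ at which the inequality fails, and put $\varepsilon_n:=\widetilde E(t_n)^{1/2}$. This sequence is bounded, and \eqref{Etilde} gives
\begin{equation}\label{smallQ}
 \int_{t_n}^{t_n+n}\bigl(Q(t)+e^{-\nu t}\bigr)\dd t\le\frac{\varepsilon_n^2}{n}.
\end{equation}
In particular $e^{-\nu t_n}=o(\varepsilon_n^2)$, so $g_i(t_n+\cdot)/\varepsilon_n\to0$ uniformly on $[0,\infty)$.

Let $y_i^n(s):=y_i(t_n+s)/\varepsilon_n$. These functions are uniformly bounded on $[0,\infty)$ by \eqref{Etilde} and \eqref{coercive}. They are uniformly Lipschitz on $[\tau,\infty)$ by \eqref{ydot}.
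Along a subsequence, $\varepsilon_n\to\varepsilon\ge0$ and $y_i^n\to y_i^*$ locally uniformly on $[\tau,\infty)$, with $y_i^*$ bounded. In the same sense,
\[
 \varepsilon_n^{-1}w_i(t_n+\cdot)=\psi(\varepsilon_n|y_i^n|)\,y_i^n\ \to\ w_i^*:=\psi(\varepsilon|y_i^*|)\,y_i^*.
\]
By \eqref{ydot}, also $\dot y_i^n\to\dot y_i^*$ locally uniformly on $[2\tau,\infty)$.

By \eqref{smallQ}, the quantity $Q$ formed with $y_1^*,y_2^*$ vanishes on $[2\tau+\sigma,\infty)$. Each $y_i^*$ is therefore affine on $[2\tau,\infty)$ and, being bounded, constant there. Passing to the limit in \eqref{ydot} and \eqref{ysum}, we see that the constant values satisfy
\[
 w_1^*=w_2^*=:w^*,\qquad y_1^*+y_2^*=-2(\tau-\sigma)w^*.
\]
Each $y_i^*$ is a positive multiple of $w^*$, so $w^*=0$ and $y_i^*=0$ on $[2\tau,\infty)$.
The definition of $\widetilde E$ and \eqref{Ubounds} now give $\widetilde E(t_n+3\tau)/\varepsilon_n^2\to0$.
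However, for $n\ge3\tau$ we have $\widetilde E(t_n+3\tau)\ge\widetilde E(t_n+n)>(1-1/n)\varepsilon_n^2$. This contradiction proves \eqref{claim}.

Since $\widetilde E$ is nonincreasing, it decays exponentially. By \eqref{coercive}, so do $y_i$ and $\dot x_i$. Thus each $x_i$ converges exponentially, and the limits coincide because $y_1\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose $r_0>0$ such that $a:=\psi(r_0)$ satisfies $2a\sigma>1$. Then there is $\omega\in(0,\pi/\sigma)$ with $2a\sin(\omega\sigma)=\omega$, and
\[
 |a+\mathrm i\omega e^{\mathrm i\omega\sigma}|^2=a^2-2a\omega\sin(\omega\sigma)+\omega^2=a^2.
\]
For either sign $\chi=\pm1$ we can therefore find arbitrarily large $\tau$ with
$\chi a e^{-\mathrm i\omega(\tau-\sigma)}=a+\mathrm i\omega e^{\mathrm i\omega\sigma}$.
If $d\ge2$, identify a plane in $\RR^d$ with $\mathbb C$ and put $X(t):=(ar_0/\omega)e^{\mathrm i\omega t}$. Then
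\[
 \chi X(t-\tau)-X(t-\sigma)=\dot X(t)/a,
\]
and this vector has length $r_0$. Hence $\dot X(t)=\Phi(\chi X(t-\tau)-X(t-\sigma))$.
For $\chi=1$ we obtain the solution $x_1=\dots=x_N=X$ of \eqref{hkPhi}. For $\chi=-1$ and $N=2$ we obtain the solution $x_1=-x_2=X$.
If $d=1$ and $\psi$ is constant, the system is linear and we take real parts.
\end{proof}

\section{Asymptotic consensus in system \eqref{hk}--\eqref{ic}}\label{sec:consensus}

Fix a solution of \eqref{hk}--\eqref{ic}, and denote the largest argument of $\psi$ at time $t\ge0$ by
\begin{equation}\label{Y}
 Y(t):=\max_{i\ne j}|x_j(t-\tau)-x_i(t-\sigma)|.
\end{equation}

\subsection{Auxiliary results}

\begin{lem}\label{lem:const}
For $N\ge3$ we have $0<q_N\le\Lambda/2<p_N\le1$ and $\sigma_N>1/2$.
\end{lem}

\begin{proof}
The first chain is clear for $d=1$. For $d\ge2$, the outer inequalities are clear, and the inner ones follow from $\frac1{N-1}\le\frac2{N+1}$ and
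\[
 2q_N-\Lambda=\frac1{N-1}+\frac1{N+3}-\frac3{N+1},\qquad 2p_N-\Lambda=\frac3{N+1}-\frac1{N-1}.
\]
For $N\ge4$ we have $\Lambda\le4/3$, and therefore
\[
 \sigma_N\ge\frac{3-e}{2e\,p_N}+\frac{e-1}{e\Lambda}\ge\frac{3+e}{4e}>\frac12.
\]
For $N=3$ and $d=1$, $\sigma_3=\frac{e+2}{3e}>\frac12$. For $N=3$ and $d\ge2$ we have $p_3=\frac78$, $q_3=\frac{17}{24}$ and $\sigma_3=\frac{8(e+8)}{63e}$. This exceeds $\frac12$ because $e<2.72<\frac{128}{47}$.
\end{proof}

The next lemma shows that the difference of two opinions is subject to a delayed negative feedback that dominates the remaining terms. The estimate involves only diameters taken at single instants. It does not require $x_i(t-\tau)$ to be close to $x_i(t-\sigma)$, which is why $\tau$ can be arbitrary.

\begin{lem}\label{lem:pair}
Assume {\rm(B)} or {\rm(C)}. There is a nonincreasing function $\mu:[0,\infty)\to(0,\infty)$, with $\inf\mu>0$ if $\inf\psi>0$, that has the following property.
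Let $u:=x_i-x_k$ with $i\ne k$, let $t\ge\tau$, and let $M>0$ satisfy $d_x(t-\sigma)\le M$ and $d_x(t-\tau)\le M$. Then
\begin{equation}\label{speed}
 |\dot u(t)|\le\Lambda M,
\end{equation}
and there is $p\in[0,p_N]$ such that
\begin{equation}\label{feedback}
 |\dot u(t)+p\,u(t-\sigma)|\le\min\bigl\{q_N,\ p-\mu\bigl(Y(t)+\tfrac32M\bigr)\bigr\}\,M.
\end{equation}
\end{lem}

\begin{proof}
Write $u^\sigma:=u(t-\sigma)$, $u^\tau:=u(t-\tau)$ and $\xi:=u^\sigma+u^\tau$. For $j\in[N]$ put
\[
 b_j:=x_i(t-\sigma)-x_j(t-\tau),\qquad c_j:=x_k(t-\sigma)-x_j(t-\tau).
\]
Since $\Phi$ is odd, \eqref{hkPhi} gives
\begin{equation}\label{udot}
 \dot u(t)=-\frac1{N-1}\sum_{j\ne i,k}\bigl[\Phi(b_j)-\Phi(c_j)\bigr]-\frac1{N-1}\bigl[\Phi(b_k)-\Phi(c_i)\bigr].
\end{equation}
Here $b_j-c_j=u^\sigma$ and $b_k-c_i=\xi$, with $|u^\sigma|\le M$ and $|\xi|\le2M$. As $\Phi$ is $1$-Lipschitz, \eqref{speed} follows.

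\emph{Case} (B). On $[-R,R]$ the difference quotients of $\Phi$ lie in $[m(R),1]$. In the first alternative of (B) we may take $m(R):=(1-\alpha)\psi(R)$, by \eqref{lambda} and \eqref{secant}. In the second we take $m(R):=\min_{[0,R]}\varphi'$. Thus \eqref{udot} has the form
\[
 \dot u(t)=-(\beta+\gamma)u^\sigma-\gamma u^\tau,\qquad
 \frac{N-2}{N-1}\,m(Y(t))\le\beta\le\frac{N-2}{N-1},\quad 0\le\gamma\le\frac1{N-1}.
\]
This gives \eqref{feedback} with $p:=\beta+\gamma$ and $\mu:=m/2$.

\emph{Case} (C). Now $\alpha=\frac{N-1}{N+1}\in[\frac12,1)$. Put $\lambda_0:=\lambda(b_k,c_i)$, $\ell:=|\xi|/M\in[0,2]$, and
\[
 \beta:=\frac1{N-1}\sum_{j\ne i,k}\lambda(b_j,c_j),\qquad \gamma:=\frac{\lambda_0}{N-1},\qquad
 p:=\Bigl(1-\frac\alpha2\Bigr)\beta+\gamma.
\]
By \eqref{lambda}, $\beta\le\frac{N-2}{N-1}$ and $\gamma\le\frac1{N-1}$, so $p\le p_N$.
For the last bracket in \eqref{udot}, inequality \eqref{secant} gives
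\[
 |\Phi(b_k)-\Phi(c_i)-\lambda_0u^\sigma|
 \le\lambda_0\Bigl(\Bigl|\Bigl(1-\frac\alpha2\Bigr)u^\tau-\frac\alpha2u^\sigma\Bigr|+\frac\alpha2|\xi|\Bigr).
\]
Moreover,
\begin{align*}
 \Bigl|\Bigl(1-\frac\alpha2\Bigr)u^\tau-\frac\alpha2u^\sigma\Bigr|^2
 &=\Bigl(1-\frac\alpha2\Bigr)|u^\tau|^2+\frac\alpha2|u^\sigma|^2-\frac{\alpha(2-\alpha)}4|\xi|^2\\
 &\le M^2\Bigl(1-\frac{\alpha(2-\alpha)}4\ell^2\Bigr).
\end{align*}
We use $\sqrt{1-s}\le1-s/2$, and apply \eqref{secant} to the other brackets in \eqref{udot}. The result is
\begin{equation}\label{rem}
 \frac{|\dot u(t)+pu^\sigma|}{M}\le\frac\alpha2\beta+\gamma+\gamma h,\qquad
 h:=\frac\alpha8\,\ell\,\bigl(4-(2-\alpha)\ell\bigr).
\end{equation}
Since $h\le\frac{\alpha}{2(2-\alpha)}=\frac{N-1}{2(N+3)}$, the right-hand side of the inequality is at most $q_N$.
It also equals $p-[(1-\alpha)\beta-\gamma h]$, so it remains to bound $(1-\alpha)\beta-\gamma h$ from below.

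Let $S:=|b_k|+|c_i|$ and $R:=(S+3M)/2$. Then $S\ge|\xi|$ and $R\le Y(t)+\frac32M$. For every $j\in[N]$,
\[
 2b_j=b_k+c_i+u^\sigma+(x_i-x_j)(t-\tau)+(x_k-x_j)(t-\tau),
\]
and the same formula with $-u^\sigma$ in place of $u^\sigma$ gives $2c_j$. Hence $|b_j|\le R$ and $|c_j|\le R$ for all $j$. By \eqref{lambda},
\begin{equation}\label{beta}
 \beta\ge\frac{N-2}{N-1}\,\psi(R).
\end{equation}
For $0\le r\le R$, condition \eqref{H} and Young's inequality give
\[
 \varphi(r)\le r^{1-\alpha}R^\alpha\psi(R)\le\bigl((1-\alpha)r+\alpha R\bigr)\psi(R).
\]
Adding this for $r=|b_k|$ and $r=|c_i|$, we obtain $\lambda_0S\le(S+3\alpha M)\psi(R)$. Because $\ell M\le S$, it follows that $\lambda_0\ell\le(\ell+3\alpha)\psi(R)$; this is trivial if $S=0$. Therefore
\begin{equation}\label{gammah}
 \lambda_0h\le\frac\alpha8\,\lambda_0\ell\,(4-\ell)\le\frac\alpha8(\ell+3\alpha)(4-\ell)\psi(R)\le\frac{\alpha(4+3\alpha)^2}{32}\,\psi(R).
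\end{equation}
Our value of $\alpha$ satisfies $(N-2)(1-\alpha)=3\alpha-1$. So \eqref{beta} and \eqref{gammah} yield
\[
 (1-\alpha)\beta-\gamma h\ge\frac{\psi(R)}{N-1}\left[3\alpha-1-\frac{\alpha(4+3\alpha)^2}{32}\right].
\]
The bracket is a concave function of $\alpha\in[\frac12,1]$ with endpoint values $\frac7{256}$ and $\frac{15}{32}$. Hence \eqref{feedback} holds with $\mu:=\frac{7}{256(N-1)}\psi$.
\end{proof}

\subsection{The Lyapunov functionals}

The first functional measures differences of opinions. For $\sigma>0$ define
\[
 F(t):=\max_{i\ne k}\max\bigl\{|u_{ik}(t)|,\ |u_{ik}(t)+\sigma\dot u_{ik}(t)|\bigr\},\qquad u_{ik}:=x_i-x_k,\quad t\ge0,
\]
and
\[
 \mathcal M(t):=\max_{s\in[t-2\tau,t]}F(s),\qquad t\ge2\tau.
\]
Both functions are continuous, and $d_x\le F$.

\begin{lem}\label{lem:M}
Assume {\rm(B)} or {\rm(C)}, and let $0<\sigma<\sigma_N$. Then $\mathcal M$ is nonincreasing and decays exponentially.
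\end{lem}

\begin{proof}
Let $u=u_{ik}$ and $z:=u+\sigma\dot u$. Take $t\ge2\tau$ with $\mathcal M(t)>0$.
Lemma~\ref{lem:pair} applies with $M=\mathcal M(t)$ at every time in $[t-\sigma,t]$. Lemma~\ref{lem:delay} in the Appendix therefore gives
\begin{equation}\label{zbound}
 |z(t)|\le(1-\delta(t))\mathcal M(t),\qquad
 \delta(t):=\sigma\min\bigl\{\mu_0,\ \mu\bigl(Y(t)+\tfrac32\mathcal M(t)\bigr)\bigr\}>0,
\end{equation}
with a constant $\mu_0>0$. This also holds, trivially, if $\mathcal M(t)=0$. In addition, for $t\ge t_0\ge0$,
\begin{equation}\label{voc}
 u(t)=e^{-(t-t_0)/\sigma}u(t_0)+\frac1\sigma\int_{t_0}^te^{-(t-s)/\sigma}z(s)\dd s.
\end{equation}

\emph{Monotonicity.} Fix $t_0\ge2\tau$ and $\varepsilon>0$. Suppose that $F$ reaches the value $\mathcal M(t_0)+\varepsilon$ at a first time $t_1>t_0$. Then $F(t_1)=\mathcal M(t_1)=\mathcal M(t_0)+\varepsilon$.
For every pair $i\ne k$, \eqref{zbound} gives $|z(t_1)|<\mathcal M(t_1)$. Since $|u(t_0)|<\mathcal M(t_1)$, formula \eqref{voc} gives $|u(t_1)|<\mathcal M(t_1)$. Thus $F(t_1)<\mathcal M(t_1)$, a contradiction.
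Hence $\mathcal M$ is nonincreasing, and $d_x\le M_0:=\mathcal M(2\tau)$ on $[0,\infty)$.

\emph{A lower bound for $\delta(t)$.} If $\inf\psi>0$, then $\inf\mu>0$, so $\inf_t\delta(t)>0$.
Otherwise $\psi$ vanishes at infinity, and there is $C$ such that $\varphi(r)\le C+r/(2\tau)$ for all $r\ge0$. Then $|\dot x_i|\le C+Y/(2\tau)$ on $[0,\infty)$, and for $t\ge\tau$
\[
 Y(t)\le d_x(t-\tau)+\max_i\int_{t-\tau}^{t-\sigma}|\dot x_i(s)|\dd s\le M_0+C\tau+\frac12\max_{[0,t]}Y.
\]
So $Y$ is bounded. In both cases $\delta(t)\ge\delta$ for some constant $\delta\in(0,1)$.

\emph{Decay.} For $t\ge t_0\ge2\tau$ we now have $|z(t)|\le(1-\delta)\mathcal M(t_0)$. Since $1-e^{-1}>1/2$, \eqref{voc} gives $|u(t)|\le(1-\delta/2)\mathcal M(t_0)$ for $t\ge t_0+\sigma$. As $\sigma\le\tau$, we conclude that
\[
 \mathcal M(t_0+3\tau)\le(1-\delta/2)\,\mathcal M(t_0).\qedhere
\]
\end{proof}

The second functional measures the opinions themselves and requires no decay condition on $\psi$. Put $z_i:=x_i+\dot x_i/e$, and for $t\ge\tau$ let
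\[
 K(t):=\operatorname{conv}\{x_i(s),\,z_i(s):\ i\in[N],\ s\in[t-\tau,t]\},\qquad D(t):=\operatorname{diam}K(t).
\]
Without the points $z_i(s)$, this is the diameter over a time window used in \cite{RC}.

\begin{lem}\label{lem:hull}
Let $0\le\sigma\le\min\{\tau,1/e\}$. Let $\{x_i\}$ solve \eqref{hk} with arbitrary continuous rates $0\le a_{ij}\le\frac1{N-1}$, not necessarily given by \eqref{rates}. Set $T:=3\tau+1$ and $\theta:=\frac12e^{-1-eT}$, and let $t_0\ge\tau$. Then $K(t)\subset K(t_0)$ for all $t\ge t_0$.
If, in addition, $a_{ij}\ge\frac\eta{N-1}$ on $[t_0,t_0+T]$ for some $\eta\in(0,1]$ and all $i\ne j$, then
\[
 D(t_0+T)\le(1-\theta\eta)D(t_0).
\]
\end{lem}

\begin{proof}
Let $L:\RR^d\to\RR$ be affine and nonnegative on $K(t_0)$. Put $w_i:=L(x_i)$ and $\zeta_i:=L(z_i)=w_i+\dot w_i/e$. For $t\ge t_0$, variation of constants gives
\[
 w_i(t)=e^{-e\sigma}w_i(t-\sigma)+\int_{t-\sigma}^te^{1-e(t-s)}\zeta_i(s)\dd s.
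\]
Adding $\dot w_i(t)/e$ and using \eqref{hk}, we obtain
\begin{equation}\label{convex}
\begin{split}
 \zeta_i(t)={}&\Bigl(e^{-e\sigma}-\frac1e\sum_{j\ne i}a_{ij}(t)\Bigr)w_i(t-\sigma)+\frac1e\sum_{j\ne i}a_{ij}(t)w_j(t-\tau)\\
 &+\int_{t-\sigma}^te^{1-e(t-s)}\zeta_i(s)\dd s.
\end{split}
\end{equation}
Since $e\sigma\le1$, the right-hand side is a convex combination. The values of the functions $w_j$ carry total weight $e^{-e\sigma}\ge1/e$ in it.

Suppose that $\min_i\zeta_i$ reaches $-\varepsilon<0$ at a first time $t_1>t_0$. Then $w_i(t)\ge-\varepsilon(1-e^{-e(t-t_0)})$ on $[t_0,t_1]$, so all $w_i$ exceed $-\varepsilon$ on $[t_0-\tau,t_1]$. By \eqref{convex}, $\zeta_i(t_1)>-\varepsilon$ for all $i$, which is a contradiction.
Hence $\zeta_i\ge0$, and then $w_i\ge0$, on $[t_0-\tau,\infty)$. As $L$ was arbitrary, $K(t)\subset K(t_0)$.

Now fix a unit vector $\hat n$ and write $D_0:=D(t_0)$. Choose an affine $L$ with gradient $\hat n$ and $0\le L\le D_0$ on $K(t_0)$. Replacing $L$ by $D_0-L$ if necessary, we may assume that $\sum_jw_j(t_0)\ge ND_0/2$.
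By \eqref{convex}, the functions $W_i(t):=e^{e(t-t_0)}w_i(t)$ satisfy
\[
 \dot W_i(t)=e^{1+e(t-t_0)}\zeta_i(t)\ge\sum_{j\ne i}a_{ij}(t)W_j(t-\tau)\ge0,\qquad t\ge t_0.
\]
They are thus nondecreasing on $[t_0,\infty)$. Integrating over $[t_0+\tau,t_0+\tau+1]$, we find
\[
 W_i(t_0+\tau+1)\ge w_i(t_0)+\frac\eta{N-1}\sum_{j\ne i}w_j(t_0)\ge\frac{\eta D_0}2.
\]
So $w_i\ge\frac12\eta D_0e^{-eT}$ on $[t_0+\tau+1,t_0+T]$ for every $i$. By \eqref{convex}, $\zeta_i\ge\theta\eta D_0$ on $[t_0+2\tau+1,t_0+T]$.
It follows that $\theta\eta D_0\le L\le D_0$ on $K(t_0+T)$. The width of $K(t_0+T)$ in every direction, and hence its diameter, is at most $(1-\theta\eta)D_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consensus}}

\begin{proof}
We begin with (iii). For $t\ge\tau$, the points $x_j(t-\tau)$ and $x_i(t-\sigma)$ lie in $K(t)\subset K(\tau)$. Thus Lemma~\ref{lem:hull} applies for every $t_0\ge\tau$ with $\eta=\psi(D(\tau))$, and
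\[
 D(\tau+nT)\le\bigl(1-\theta\,\psi(D(\tau))\bigr)^nD(\tau),\qquad n=0,1,2,\dots
\]
The nested compact sets $K(t)$ shrink to a point $x_\infty$, and $|x_i(t)-x_\infty|\le D(t)$. This proves (iii). It also proves (i) and (ii) for $\sigma=0$, so from now on let $\sigma>0$.

Part (ii) follows from Lemma~\ref{lem:M}, since $d_x(t)\le\mathcal M(t)$ for $t\ge2\tau$.

For (i), recall from Lemma~\ref{lem:secant} that $\Phi$ is $1$-Lipschitz. Under (A), the claim is Proposition~\ref{prop:two} with $g_i=0$.
Under (B) or (C), we have $\sigma\le1/2<\sigma_N$ by Lemma~\ref{lem:const}, so $d_x$ decays exponentially by (ii). For $i\in\{1,2\}$, equation \eqref{hkPhi} and the Lipschitz bound give
\[
 \dot x_i(t)=\Phi\bigl(x_{i'}(t-\tau)-x_i(t-\sigma)\bigr)+g_i(t),\qquad |g_i(t)|\le d_x(t-\tau).
\]
By Proposition~\ref{prop:two}, $x_1$ converges exponentially to some $x_\infty$. Since $|x_j-x_1|\le d_x$, so does every $x_j$.
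\end{proof}

\section{Asymptotic flocking in system \eqref{cs}}\label{sec:flocking}

The contraction in Lemma~\ref{lem:hull} is linear in $\eta$. This allows us to use a discrete form of the integral argument of Ha and Liu \cite{HL}.

\begin{proof}[Proof of Theorem~\ref{thm:flocking}]
The velocities solve a system of the form \eqref{hk} with continuous rates in $[0,\frac1{N-1}]$. So Lemma~\ref{lem:hull} applies to them, and we now form $K(t)$ and $D(t)$ with $v_i$ in place of $x_i$. We keep the definition \eqref{Y} of $Y$ in terms of positions. Put
\[
 t_n:=\tau+nT,\qquad D_n:=D(t_n),\qquad R_n:=Y(\tau)+T\sum_{k=0}^nD_k.
\]
For $t\ge t_n$, the derivative of $x_j(t-\tau)-x_i(t-\sigma)$ is a difference of two points of $K(t_n)$. Hence $Y\le R_n$ on $[t_n,t_{n+1}]$, and Lemma~\ref{lem:hull} gives
\begin{equation}\label{Dn}
 D_{n+1}\le(1-\theta\psi(R_n))D_n.
\end{equation}
Since $R_{n+1}-R_n=TD_{n+1}\le TD_n$ and $\psi$ is nonincreasing,
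\[
 \int_{R_n}^{R_{n+1}}\psi(r)\dd r\le T\psi(R_n)D_n\le\frac T\theta(D_n-D_{n+1}).
\]
Summing, we get $\int_{R_0}^{R_n}\psi(r)\dd r\le TD_0/\theta$ for all $n$. As $\psi$ is not integrable, the sequence $R_n$ is bounded.
By \eqref{Dn}, $D(t)$ decays exponentially, so the velocities converge exponentially to the common point of the sets $K(t)$. Finally, $d_x(t)\le d_x(0)+\int_0^\infty d_v(s)\dd s<\infty$.
\end{proof}

\appendix
\section{A delay estimate}

The following estimate takes the place of the Halanay inequality used in \cite{CHP}. The constants $\Lambda$, $p_N$, $q_N$ and $\sigma_N$ are those of Section~\ref{sec:intro}.

\begin{lem}\label{lem:delay}
Let $N\ge3$ and $0<\sigma<\sigma_N$. There is $\mu_0>0$, depending only on $\sigma$, $N$ and $d$, with the following property. Let $M>0$ and $u\in C^1([t-\sigma,t];\RR^d)$ satisfy
\[
 |u|\le M,\qquad|u+\sigma\dot u|\le M,\qquad|\dot u|\le\Lambda M\qquad\text{on }[t-\sigma,t].
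\]
Suppose that $|\dot u(t)+p\,u(t-\sigma)|\le\min\{q_N,p-\mu\}M$ for some numbers $p\in[0,p_N]$ and $\mu>0$. Then
\[
 |u(t)+\sigma\dot u(t)|\le\bigl(1-\sigma\min\{\mu_0,\mu\}\bigr)M.
\]
\end{lem}

\begin{proof}
We may take $M=1$. Consider the convex function $J(s):=|u(t)-s\,u(t-\sigma)|$. The three bounds on $u$ give
\[
 J(0)\le1,\qquad J(1/e)\le1-1/e,\qquad J(1)\le\sigma\Lambda,
\]
where the middle one comes from the identity \eqref{voc} with $t_0=t-\sigma$. Also,
\begin{equation}\label{J}
 |u(t)+\sigma\dot u(t)|\le J(\sigma p)+\sigma\min\{q_N,p-\mu\}.
\end{equation}

If $\sigma p\le1/e$, convexity gives $J(\sigma p)\le1-\sigma p$, and the right-hand side of \eqref{J} is at most $1-\sigma\mu$. When $\sigma p_N\le1/e$ this is the only case, and any $\mu_0>0$ will do.

Now let $\sigma p>1/e$. By \eqref{sigmaN} and Lemma~\ref{lem:const}, $\sigma p<\sigma_Np_N\le1$. Convexity on $[1/e,1]$ gives
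\[
 J(\sigma p)\le1-\sigma p+\sigma\Lambda\,\frac{\sigma p-1/e}{1-1/e}.
\]
The right-hand side of \eqref{J} is therefore at most $1-\sigma G(p)$, where
\[
 G(p):=p-q_N-\Lambda\,\frac{\sigma p-1/e}{1-1/e}.
\]
Since $G$ is affine, it suffices to show that it is positive at both ends of $[\frac1{e\sigma},p_N]$, and to let $\mu_0$ be the smaller of the two values.
The inequality $G(p_N)>0$ is equivalent to $\sigma<\sigma_N$. At the other end, $G(\frac1{e\sigma})=\frac1{e\sigma}-q_N$. This is positive because $q_N\le\Lambda/2<p_N$ and $\frac12(1-\frac1e)<\frac1e$ imply
\[
 \sigma q_N<\sigma_Nq_N\le\frac1e\cdot\frac{q_N}{p_N}+\frac12\Bigl(1-\frac1e\Bigr)\frac{p_N-q_N}{p_N}\le\frac1e.\qedhere
\]
\end{proof}

\end{document}
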